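# Coupling with an Independent Sample and Donsker Classes for Stationary MTP₂ Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary sequence with MTP₂ finite-dimensional densities whose covariances, after transformation to uniform marginals, are $O(r^{-1}(\ln r)^{-b})$ with $b>2$. We prove that its first $n$ values, once their order is forgotten, can be turned into an i.i.d. sample by changing $O(\sqrt n)$ of them on average. We also prove that a uniformly bounded, pointwise measurable class of functions on the line obeys the uniform central limit theorem for such a sequence if and only if it does so for i.i.d. observations with the same marginal law. Both statements can fail for $b=2$. Away from the tails of the marginal law, both hold as soon as the covariances are summable.

## 1. Introduction

Let $\{X_j\}_{j\in\mathbf Z}$ be a strictly stationary sequence of random variables (r.v.'s) with marginal law $\mu$ and continuous distribution function (d.f.) $F$. Put $U_j=F(X_j)$ and $\theta_r=\operatorname{Cov}(U_0,U_r)$. For a bounded Borel function $f$ let

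$$\alpha_n(f)=\frac1{\sqrt n}\sum_{j=1}^n\,[f(X_j)-Ef(X_j)].\tag{1}$$

The functions $\mathbf 1_{(-\infty,x]}$ give the standard empirical process. The functions $K((x-\cdot)/h_n)$, with a d.f. $K$, give the kernel-type process.

For associated r.v.'s with $\theta_r=O(r^{-a})$, weak convergence of the standard process was obtained by Yu [1], Shao and Yu [2] and Louhichi [3], the last of whom needs $a>4$. Demichev [4] reached $a>(5+\sqrt{17})/4$ when, in addition, all pairs are stochastically increasing. Ziemba [5] showed that $a>2$ suffices for r.v.'s which are multivariate totally positive of order 2 (MTP₂, see [6]).

These proofs rely on the monotonicity of the index functions. Their conclusions extend to classes of bounded variation [7]. The usual theorems for other classes combine absolute regularity with an entropy condition [8, 9].

Both the standard and the kernel-type process depend only on the unordered sample. This suggests a question: *how far is an unordered MTP₂ sample from an independent one?* For an i.i.d. sample $X_1^*,\dots,X_n^*$ from $\mu$, defined on the same space, put

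$$D_n=\frac12\Big\|\sum_{j=1}^n\delta_{X_j}-\sum_{j=1}^n\delta_{X_j^*}\Big\|,\tag{2}$$

where $\|\cdot\|$ is the total variation norm. Thus $D_n$ is the number of values that have to be changed. We use the following assumptions.

**A1:** $\{X_j\}$ is strictly stationary, and each $(X_1,\dots,X_n)$ has a Lebesgue density $p$ with $p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y)$.

**A2:** $\sum_{r\ge1}\theta_r<\infty$.

**A3:** $\theta_r=O(r^{-1}(\ln r)^{-b})$ for some $b>2$.

Under A1 and A3 we obtain a coupling with $ED_n\le C\sqrt n$ (Theorem 5). Under the same assumptions, a uniformly bounded, pointwise measurable class satisfies the uniform central limit theorem for $\{X_j\}$ exactly when it is $\mu$-Donsker (Theorem 6). No entropy, smoothness or mixing condition is imposed. Even for half-lines, A3 is weaker than the condition of [5]. Under A1 and A2 both results hold away from the tails of $\mu$. On the whole line, $b>2$ cannot be replaced by $b=2$ (Theorem 8).

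The order has to be forgotten. Indeed, $\theta_r\le P(X_j\ne X_j^*)+P(X_{j+r}\ne X^*_{j+r})$, so a dependent sequence differs from any independent one at a positive fraction of the indices. For this reason our results do not cover the bandwidths depending on $j$ that are also considered in [5].

The closest phenomenon we know of is due to Han and Niles-Weed [10], who compare randomly permuted independent, nonidentically distributed r.v.'s with i.i.d. ones. Our proof uses Lindeberg's replacement method, with a smoothing factor of the kind familiar from Poisson approximation [11]. Lemma 2 combines the duplication of variables used by Lebowitz [12] with Newman's domination argument [13].

Section 2 gives a criterion for replacing the sample by a Poisson process. In Section 3 we verify it from covariance conditions. Section 4 deals with weak convergence and Section 5 with optimality.

## 2. Replacement Criterion

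We assume A1 throughout Sections 2–4 and work with the $U_j$. Their joint laws are absolutely continuous, and $X_j=F^{-1}(U_j)$ a.s. Intervals have positive length, and $I<I'$ means that $I$ lies to the left of $I'$. Step functions have finitely many steps. We use the following standard facts [6, 14].

**(M)** Nondecreasing step functions $\varphi_i(U_i)$ of finitely many coordinates have an MTP₂ probability mass function. This remains true conditionally on one coordinate lying in an interval. MTP₂ vectors are associated.

For $r\ne0$ write $P_r(S\mid I)=P(U_r\in S\mid U_0\in I)$ and $F_r(y\mid I)=P_r([0,y]\mid I)$. By (M), for intervals $I<I'$ and $S<S'$,

$$P_r(S\mid I)\,P_r(S'\mid I')\ge P_r(S'\mid I)\,P_r(S\mid I').\tag{3}$$

In particular $F_r(\cdot\mid I)\ge F_r(\cdot\mid I')$. We also need Matuła's inequality [15], on which the MTP₂ result of [5] rests:

$$0\le H_r(x,y):=P(U_0\le x,U_r\le y)-xy\le4\theta_r.\tag{4}$$

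For $k\ge1$, the interval $A_k=(2^{-k-1},2^{-k}]$ and its mirror image $1-A_k$ are called the *shells of rank $k$*. For $A=A_k$, $t=2^{-k}$ and subintervals $I<I'$ of $A$, put

$$d_r(I,I')=\sup_{y\notin(t,1-t)}[F_r(y\mid I)-F_r(y\mid I')],\qquad \lambda_r(A)=\sup\sum_{i<m}d_r(I_i,I_{i+1}).\tag{5}$$

The second supremum runs over all finite chains $I_1<\dots<I_m$ in $A$. Finally, let

$$v(A)=|A|+\sum_{r\ne0}\Big(2|A|\lambda_r(A)+\big[\operatorname{Cov}(\mathbf 1_A(U_0),\mathbf 1_A(U_r))\big]^+\Big).\tag{6}$$

The sequence $\{1-U_j\}$ satisfies (M) and has the same covariances. We define $v(1-A_k)$ as $v(A_k)$ for that sequence, and argue only for the left shells.

Let $\mathcal N$ be the space of finite point measures on $[0,1]$ with the weak topology. A Borel function $G$ on $\mathcal N$ is called *Lipschitz* if $|G(\xi)-G(\eta)|\le\|\xi-\eta\|$. Put $\Xi_n=\sum_{j=1}^n\delta_{U_j}$, and let $\Pi_n$ be a Poisson process of intensity $n$ on $[0,1]$.

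**Theorem 1.** *Under A1, for every $n$ and every Lipschitz $G$,*

$$|EG(\Xi_n)-EG(\Pi_n)|\le27\sqrt n\,\sum_A\sqrt{v(A)},\tag{7}$$

*where the sum runs over all shells. If $G(\xi)$ depends only on the restriction of $\xi$ to the shells of rank at most $k_0$, only these shells need to be included.*

We first prove two covariance inequalities. For an interval $J$ with halves $J^-<J^+$, let $e_J=|J|^{-1/2}(\mathbf 1_{J^+}-\mathbf 1_{J^-})$. We write $\operatorname{osc}f=\sup f-\inf f$.

**Lemma 2.** *(i) Let $J\subset A_k$ and $t=2^{-k}$. Let $g$ be a bounded Borel function of finitely many $U_i$, $i\neq j$. Suppose that $g$ changes by at most $c$ when one argument is changed, and does not change when an argument moves within $(t,1-t)$. Then*

$$|E[e_J(U_j)\,g]|\le c\,|J|^{1/2}\sum_{r\ne0}d_r(J^-,J^+).\tag{8}$$

*(ii) For bounded Borel $f,g$ and $r\ne0$,*

$$|\operatorname{Cov}(f(U_0),g(U_r))|\le16\,\operatorname{osc}f\cdot\operatorname{osc}g\cdot\theta_r.\tag{9}$$

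*Proof.* Let $Y=(Y_0,\dots,Y_d)$ be finite-valued with an MTP₂ mass function $p$. Let $Y'$ be an independent copy and $s_i=\operatorname{sgn}(Y_i-Y_i')$. If $g$ has coordinatewise differences at most $c$, we claim that

$$|\operatorname{Cov}(f(Y_0),g(Y_1,\dots,Y_d))|\le\frac c2\operatorname{osc}f\sum_{i=1}^dE[s_0s_i].\tag{10}$$

Condition on $Y\wedge Y'$ and $Y\vee Y'$. Then $Y=y(s)$ and $Y'=y(-s)$, where $y(s)$ selects the larger or smaller value in each coordinate. The nonzero signs have a mass function proportional to $p(y(s))p(y(-s))$, which is symmetric and MTP₂.

The difference $\Gamma=g(Y_1,\dots,Y_d)-g(Y_1',\dots,Y_d')$ changes by at most $2c$ when one sign is flipped. Hence both functions $c\sum_{i\ge1}s_i\pm\Gamma$ are nondecreasing in $s$. By association, conditionally,

$$|E[s_0\Gamma]|\le c\sum_{i\ge1}E[s_0s_i].$$

Moreover, $f(Y_0)-f(Y_0')$ is $s_0$ times a conditionally constant factor of modulus at most $\operatorname{osc}f$. The covariance in (10) equals $\frac12E[(f(Y_0)-f(Y_0'))\Gamma]$, so the claim follows.

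In (i) and (ii) we may assume that the functions are constant on the boxes of a finite grid, with $(t,1-t)$ as a single cell in (i). Indeed, Lebesgue averages over refining grids preserve the hypotheses and converge boundedly almost everywhere, and the joint laws are absolutely continuous.

(i) Condition on $U_j\in J$, and let $Y_0=\pm1$ according as $U_j\in J^\pm$. The left side of (8) is $|J|^{1/2}$ times the modulus of the conditional covariance of $Y_0$ and $g$. If $Y_i$ is the cell number of $U_{j+r}$, then

$$E[s_0s_i]=\tfrac12E\operatorname{sgn}(Y^+-Y^-),$$

where $Y^\pm$ are independent and have the laws of $Y_i$ given $U_j\in J^\pm$. This expectation would vanish if $Y^+$ had the law of $Y^-$. For fixed $y$, the function $\operatorname{sgn}(\cdot-y)+1$ is a sum of two indicators of half-lines, whose endpoints on the original scale lie outside $(t,1-t)$. Thus $E[s_0s_i]\le d_r(J^-,J^+)$, and (10) gives (8).

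(ii) Let $Y_0,Y_1$ be the cell numbers of $U_0,U_r$, and let $a_i(y)=E\operatorname{sgn}(Y_i-y)$. Conditioning on $Y'$ gives

$$E[s_0s_1]=E\operatorname{Cov}(s_0,s_1\mid Y')+\operatorname{Cov}(a_0(Y_0'),a_1(Y_1')).$$

Both covariances involve monotone functions of oscillation at most 2. By Hoeffding's formula each is at most $4\sup H_r$. So $E[s_0s_1]\le32\theta_r$ by (4), and (10) gives (9). □

*Proof of Theorem 1.* We may assume that the relevant $v(A)$ are finite. The proof has five steps.

*Step 1.* Split the indices into the blocks $T_0=\{1\}$ and $T_l=\{j\le n:2^{l-1}<j\le2^l\}$, $l\ge1$, omitting empty ones. Take the shells in order of increasing rank, and for each shell $A$ take the blocks in order. At the stage $(A,l)$, remove the points $U_j\in A$ with $j\in T_l$, and insert an independent Poisson process of intensity $|T_l|$ on $A$. The *cost* of an operation is the absolute change it causes in the expectation of $G$.

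After all ranks up to $k$ have been treated, the configuration differs from a copy of $\Pi_n$ by at most $2n2^{-k}$ points on average. So the left side of (7) is at most the sum of all costs. For the second assertion we stop after rank $k_0$.

The stage $(A,0)$ costs at most $2|A|$. Now fix $A=A_k$ and $l\ge1$, and put $t=2^{-k}$ and $M=2^{l-1}\ge|T_l|$. At this stage the configuration has two useful properties:

- it contains a Poisson process $\Pi$ of intensity $M$ on $A$, independent of everything else;
- it no longer contains any $U_i$ lying in $(t,1-t)$.

Fix $Q\ge1$. Cut $A$ into $m$ equal cells $I_1<\dots<I_m$, where $m$ is the power of 2 with

$$Qv(A)\le m|A|<2Qv(A).\tag{11}$$

*Step 2.* For each $j\in T_l$ in turn, if $U_j\in A$, we move this point to an independent uniform position in its cell. Consider one such move. Condition on the Poisson processes of the earlier shells and on the auxiliary r.v.'s used for earlier moves. Apart from $\Pi$ and the $j$th point, the configuration is then a function $\rho(u)$ of $u=(U_i)_{i\le n,\,i\ne j}$. Each coordinate of $u$ contributes at most one point. Put

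$$g(x;u)=E\,[G(\Pi+\rho(u)+\delta_x)-G(\Pi+\rho(u))],\qquad x\in A,$$

where the expectation is over $\Pi$. Let $\bar g$ be its average in $x$ over the cell containing $x$. The cost of the move is the modulus of

$$E\big[\mathbf 1_A(U_j)(g-\bar g)(U_j;u)\big]=\sum_JE[e_J(U_j)g_J(u)],\qquad g_J(u)=\int e_J(x)g(x;u)\,dx.\tag{12}$$

Here $J$ runs over the cells and their dyadic subintervals, generation by generation. The expansion is justified by absolute continuity, because Haar partial sums of a bounded function converge boundedly almost everywhere.

Since $\int e_J=0$, the Mecke formula [16, Theorem 4.1] gives

$$g_J(u)=M^{-1}E[G(\Pi+\rho(u))\,\Pi(e_J)].$$

Also $E\,\Pi(e_J)^2=M$. Changing one coordinate of $u$ changes $\rho(u)$ by at most 2 in norm, and therefore changes $g_J$ by at most $2/\sqrt M$. Lemma 2(i) applies.

The halves of the intervals of one generation form a chain in $A$. Hence (12) is bounded in modulus by

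$$\frac2{\sqrt M}\sum_{p\ge0}\Big(\frac{|A|}{m2^p}\Big)^{1/2}\sum_{r\ne0}\lambda_r(A)\le\frac{4v(A)}{\sqrt{Mm|A|}}.$$

By (11), all moves in the block together cost at most

$$4\sqrt{Mv(A)/Q}.\tag{13}$$

*Step 3.* We estimate the variances of the counts $N_i=\#\{j\in T_l:U_j\in I_i\}$. For $r\ne0$,

$$P_r(I_i\mid I_i)\le P_r(I_i\mid A)+\sum_{p<m}|P_r(I_i\mid I_p)-P_r(I_i\mid I_{p+1})|.$$

For fixed $p$, the differences on the right change sign at most once as $i$ increases, by (3). They are increments of $F_r(\cdot\mid I_p)-F_r(\cdot\mid I_{p+1})$, whose values on $[t/2,t]$ lie in $[0,d_r(I_p,I_{p+1})]$. So their moduli sum over $i$ to at most $2d_r(I_p,I_{p+1})$. Consequently,

$$\sum_i\operatorname{Cov}(\mathbf 1_{I_i}(U_0),\mathbf 1_{I_i}(U_r))\le\frac1m\big[\operatorname{Cov}(\mathbf 1_A(U_0),\mathbf 1_A(U_r))+2|A|\lambda_r(A)\big].$$

Summing over the lags yields

$$\sum_i\operatorname{Var}N_i\le M\big(|A|+v(A)/m\big).\tag{14}$$

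*Step 4.* After Step 2, the points of the block in $I_i$ can be represented as the first $N_i$ terms of an i.i.d. uniform sequence on $I_i$, independent of everything else. Take instead the first $N_i^*$ terms, where the $N_i^*$ are new independent Poisson r.v.'s with means $|T_l||I_i|$. This produces the required independent Poisson process. By the Schwarz inequality, (14) and (11), the cost is at most

$$\sum_iE|N_i-N_i^*|\le\sqrt{M(2m|A|+v(A))}\le\sqrt{5QMv(A)}.\tag{15}$$

*Step 5.* The sum of $\sqrt M$ over the blocks is at most $4\sqrt n$. Thus the shell $A$ costs at most

$$2|A|+16\sqrt{nv(A)/Q}+9\sqrt{Qnv(A)},\tag{16}$$

where the last term comes from Step 4. Take $Q=1$ and note that $|A|\le\sqrt{v(A)}$. □

## 3. Coupling with an Independent Sample

We now bound $v(A)$ in terms of the covariances. The difficulty lies in the short lags, for which $\lambda_r$ can be large. The next lemma shows that doubling the lag multiplies the mean square increment by at most 3, rather than the trivial 4. This gain will make the short lags summable without a logarithmic loss.

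**Lemma 3.** *Let $g$ be a nondecreasing step function and $\Delta(r)=E(g(U_r)-g(U_0))^2$. For $r\ne0$ and every step function $w$,*

$$\Delta(r)\le2E(g(U_r)-w(U_0))^2,\qquad\Delta(2r)\le3\Delta(r).\tag{17}$$

*Proof.* Take a finite partition into intervals on which $g$ and $w$ are constant, and let $\mathcal G$ be generated by the cell containing $U_0$. Put $g_j=g(U_j)$ and $m_r=E[g_r\mid\mathcal G]$.

By (3), $m_r$ is a nondecreasing function of $U_0$. Since $U_r$ and $U_0$ have the same law, the rearrangement inequality gives $Em_r^2=E[m_rg_r]\le E[m_rg_0]$. Therefore

$$E(m_r-g_0)^2\le Eg_0^2-E[m_rg_0]=\Delta(r)/2.$$

It follows that

$$E(g_r-w(U_0))^2\ge E(g_r-m_r)^2=\Delta(r)-E(m_r-g_0)^2\ge\Delta(r)/2.$$

Next, $g_r$ and $g_{-r}$ are associated given $\mathcal G$, so

$$E(g_r-g_0)(g_{-r}-g_0)\ge E(m_r-g_0)(m_{-r}-g_0)\ge-\Delta(r)/2.$$

Expanding $\Delta(2r)=E[(g_r-g_0)-(g_{-r}-g_0)]^2$ completes the proof. □

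**Lemma 4.** *Let $R_k$ be positive integers such that $\theta_r\le2^{-k}/128$ for all $r\ge R_k$. Then, with an absolute constant $C$,*

$$\sum_{k:\,R_k\le|r|}|A_k|\lambda_r(A_k)\le80\,\theta_r\qquad(r\neq0),\tag{18}$$

$$\lambda_r(A_k)\le C\,(R_k/|r|)^{4/5}\qquad(0<|r|<R_k).\tag{19}$$

*Proof.* Let $I<I'$, $\Phi=F_r(\cdot\mid I)$ and $\Psi=F_r(\cdot\mid I')$. Write $\bar\Phi=1-\Phi$, and similarly for other d.f.'s. By (3),

$$\Psi(y)\Phi(z)\le\Phi(y)\Psi(z),\qquad\bar\Phi(z)\bar\Psi(y)\le\bar\Psi(z)\bar\Phi(y)\qquad(y\le z).\tag{20}$$

Since $x-x'\le\ln(x/x')$ for $0<x'\le x\le1$, we obtain

$$\sup_{y\ge z}(\Phi-\Psi)(y)\le\ln\frac{\Phi(z)}{\Psi(z)},\qquad\sup_{y\le z}(\Phi-\Psi)(y)\le\ln\frac{\bar\Psi(z)}{\bar\Phi(z)},\tag{21}$$

whenever the respective denominator is positive. With $\ell(x)=\ln(x/(1-x))$, this gives

$$\|\Phi-\Psi\|_\infty\le\ell(\Phi(z))-\ell(\Psi(z))\quad\text{if }\Phi(z),\Psi(z)\in(0,1).\tag{22}$$

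For fixed $z$, these bounds telescope along a chain.

Let $t=2^{-k}$. Fix a chain $I_1<\dots<I_m$ in $A_k$ and put $\Phi_i=F_r(\cdot\mid I_i)$.

*Long lags.* Let $|r|\ge R_k$, so that $H_r\le t/32$. Comparing $I_i$ with $(0,t/2]$ and $(t,1]$ shows that $|\Phi_i(1/2)-1/2|\le1/16$. On this range $\ell'\le5$.

Put $A_0=(1/2,1]$ and $q_k=F_r(1/2\mid A_k)$ for $k\ge0$. The $q_k$ are nondecreasing, and (22) gives $\lambda_r(A_k)\le5(q_{k+1}-q_0)$. Since $\sum_{k\ge0}|A_k|q_k=1/2$,

$$\sum_{k\ge1}|A_k|(q_{k+1}-q_0)\le2\left(\tfrac12-q_0\right)=4H_r\left(\tfrac12,\tfrac12\right)\le16\theta_r.$$

This proves (18).

*Short lags.* Put $z=3t/2$. Every $y\notin(t,1-t)$ satisfies $y\le z$ or $y\ge3/4$. Moreover, $\Phi_i(3/4)\ge F_r(3/4\mid A_0)\ge1/2$.

Let $p$ be the last index with $\Phi_p(z)\ge1/2$, with $p=0$ if there is none. By (21), the terms $d_r(I_i,I_{i+1})$ with $i>p$ sum to at most $2\ln2$. Hence

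$$\sum_{i<m}d_r(I_i,I_{i+1})\le3+L,\qquad L:=\sum_{1\le i<p}\|\Phi_i-\Phi_{i+1}\|_\infty.\tag{23}$$

We may assume $N:=\lfloor L/3\rfloor\ge1$. The terms of $L$ are at most 1. So there are indices $1=i_0<\dots<i_N\le p$ such that, for each $l<N$, the terms with $i_l\le i<i_{l+1}$ sum to at least 2.

Write $J_l=I_{i_l}$ and $\Psi_l=\Phi_{i_l}$. Let $y_l$ be the smallest median of the continuous d.f. $\Psi_l$. We have $\Psi_l(y)\le F_r(y\mid(0,t/2])\le2y/t$, so $t/4\le y_l\le z$. Also,

$$\Psi_{l+1}(y_l)\le\tfrac14,\qquad\bar\Psi_l(y_{l+1})\le\tfrac14.\tag{24}$$

Otherwise (22) would bound the corresponding sum by $\ln3<2$. In particular, $y_0<\dots<y_N$.

Let $g(y)=\#\{l:y_l<y\}$. Partition $(0,1)$ into the $J_l$ and the complementary intervals. On an interval $I$ of this partition, let $w$ be the number of $l$ for which $J_l<I$ or $J_l=I$. By (20) and (24),

$$F_r(y_l\mid I)\le\tfrac12F_r(y_{l+1}\mid I)\quad(l+1<w),\qquad\bar F_r(y_{l+1}\mid I)\le\tfrac12\bar F_r(y_l\mid I)\quad(w\le l<N).$$

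Since $g(y)\le l$ exactly when $y\le y_l$, for integers $s\ge1$ we get

$$P(g(U_r)\le w-s\mid U_0\in I)\le2^{1-s}F_r(z\mid I),\qquad P(g(U_r)\ge w+s\mid U_0\in I)\le2^{1-s}.$$

The second probability vanishes unless $I<J_N$, in which case $I\subset(0,t]$. Averaging over $I$ gives

$$P(|g(U_r)-w(U_0)|\ge s)\le2^{1-s}(z+t).$$

Therefore $E(g(U_r)-w(U_0))^2\le15t$, and Lemma 3 yields $\Delta(r)\le30t$.

Let $\nu$ be the least integer with $r':=2^\nu|r|\ge R_k$. Then

$$P(U_0\le t/4,\ U_{r'}>z)\ge\frac t4(1-z)-\frac t{32}\ge\frac t{32}.$$

On this event $g(U_{r'})-g(U_0)=N+1$. Using Lemma 3 again,

$$(N+1)^2\,t/32\le\Delta(r')\le3^\nu\cdot30t.$$

Now $L<3(N+1)$, $2^\nu<2R_k/|r|$ and $\sqrt3<2^{4/5}$. Thus (19) follows from (23). □

It remains to treat the covariances in (6). Apply (9) to $f=g=\sum_{k\in S}\varepsilon_k\mathbf 1_{A_k}$, where $S$ is finite, and average over independent random signs $\varepsilon_k$. Since $S$ is arbitrary,

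$$\sum_k\big[\operatorname{Cov}(\mathbf 1_{A_k}(U_0),\mathbf 1_{A_k}(U_r))\big]^+\le64\theta_r.\tag{25}$$

Under A2, integers $R_k$ as in Lemma 4 exist. For $|r|<R_k$ we use (19) and bound the covariance by $|A_k|$. For the other lags we use (18) and (25). This gives

$$v(A_k)\le C2^{-k}R_k+w_k,\qquad\sum_{k\ge k_0}w_k\le C\sum_{r\ge\min_{k\ge k_0}R_k}\theta_r,\tag{26}$$

where $w_k\ge0$ is the contribution of the lags $|r|\ge R_k$. In particular, every $v(A)$ is finite under A2.

Under A3 we may take $R_k=\lceil C'2^kk^{-b}\rceil$ with $C'$ large. Then (26) gives $\sum_{k\ge k_0}v(A_k)=O(k_0^{1-b})$. By the Schwarz inequality,

$$\sum_{k_0\le k<2k_0}\sqrt{v(A_k)}=O(k_0^{1-b/2}).$$

Summing over $k_0=1,2,4,\dots$ and adding the mirror shells, we conclude that

$$\sum_A\sqrt{v(A)}<\infty\quad\text{under A1 and A3}.\tag{27}$$

Put $S_\varepsilon=\{x:\varepsilon\le F(x)\le1-\varepsilon\}$. We can now answer the question raised in the Introduction.

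**Theorem 5.** *(i) Under A1 and A3 there is a constant $C$ such that, for every $n$, the sample $X_1,\dots,X_n$ can be coupled with an i.i.d. sample from $\mu$ so that*

$$ED_n\le C\sqrt n.\tag{28}$$

*(ii) Under A1 and A2, the same holds for each $\varepsilon>0$, with $C$ depending on $\varepsilon$, if both measures in (2) are restricted to $S_\varepsilon$.*

*Proof.* Let $\Xi_n^*$ be the point measure of $n$ independent uniform r.v.'s. It can be coupled with $\Pi_n$ at expected distance at most $\sqrt n$. Theorem 1 and (27) therefore give $|EG(\Xi_n)-EG(\Xi_n^*)|\le C\sqrt n$ for every Lipschitz $G$.

The total variation metric is lower semicontinuous on the Polish space $\mathcal N$. By the Kantorovich–Rubinstein theorem [17, Theorems 1.3 and 1.14], the supremum over $G$ equals the minimum of $E\|\Xi_n-\Xi_n^*\|$ over all couplings. Take an optimal coupling, label the points of $\Xi_n^*$ in uniformly random order, and apply $F^{-1}$. This proves (i).

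For (ii), argue in the same way with the restrictions to $[\varepsilon,1-\varepsilon]$, which involve finitely many shells. Then complete the independent sample according to its conditional law. □

## 4. Weak Convergence over Donsker Classes

Let $\mathcal F$ be a uniformly bounded class of Borel functions on $\mathbf R$. We assume that it is pointwise measurable: each member is a pointwise limit of a sequence from a fixed countable subclass. Besides A1, we assume one of the following.

**B1:** A3 holds.

**B2:** A2 holds, and all $f\in\mathcal F$ vanish outside a common $S_\varepsilon$, $\varepsilon>0$.

Composing with $F^{-1}$ and rescaling, we take $X_j=U_j$ and $|f|\le1/2$. Let $\alpha_n^*$ be the process (1) for an i.i.d. uniform sequence. Put $\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ \|f-g\|_2<\delta\}$.

We begin with the finite-dimensional distributions. Define

$$\sigma(f,g)=\sum_{r\in\mathbf Z}\operatorname{Cov}(f(X_0),g(X_r)).\tag{29}$$

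By (9), for $|f|\le1$,

$$\max\Big\{\sigma(f,f),\ \sup_nE\alpha_n(f)^2\Big\}\le\sum_{r\in\mathbf Z}\min\{\|f\|_2^2,\,64\theta_r\}.\tag{30}$$

The right side tends to 0 with $\|f\|_2$.

For fixed $x_1,\dots,x_d$, the vectors $(\mathbf 1\{U_j>x_i\})_{i\le d}$ form a bounded, stationary, associated sequence with summable covariances. They satisfy the multivariate central limit theorem [13, 18]. Thus

$$\alpha_n(f)\longrightarrow N(0,\sigma(f,f))\quad\text{in distribution}\tag{31}$$

for step functions $f$. By (30) and approximation, (31) holds for every bounded Borel $f$. Joint convergence follows by linearity. This part uses only A1 and A2.

We turn to equicontinuity. Suppose for the moment that $\mathcal F$ has the Glivenko–Cantelli property

$$E\|\alpha_n^*\|_{\mathcal F}=o(\sqrt n).\tag{32}$$

We need two consequences, which follow from the standard symmetrization and contraction inequalities [19].

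First, $\mathcal F$ is totally bounded in $L^2$. Indeed, the class of squares $(f-g)^2$ also satisfies (32). So all $L^2$ distances in $\mathcal F$ are uniformly approximated by empirical distances on a single finite sample.

Second, let $V_1,V_2,\dots$ be i.i.d. uniform on an interval $I$, and let

$$\varrho_I(s)=E\sup_{f\in\mathcal F}\Big|\sum_{p\le s}\varepsilon_pf(V_p)\Big|,$$

with independent random signs $\varepsilon_p$. This function is nondecreasing. If $\beta$ is binomial with parameters $n$ and $|I|$, then $E\varrho_I(\beta)\le\varrho_{(0,1)}(n)=o(n)$. Hence $\varrho_I(s)=o(s)$. Since $|Ef(V_1)|\le\delta|I|^{-1/2}$ for $f\in\mathcal F_\delta$, we obtain

$$E\sup_{f\in\mathcal F_\delta}\Big|\sum_{p\le s}f(V_p)\Big|\le\delta|I|^{-1/2}s+4\varrho_I(s)\le2\delta|I|^{-1/2}s+C_{I,\delta}.\tag{33}$$

Now repeat the proof of Theorem 1 with the Lipschitz function

$$G(\xi)=\min\Big\{\sqrt n,\ \sup_{f\in\mathcal F_\delta}\Big|\xi(f)-n\int_0^1f\Big|\Big\}.$$

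Given the counts, the points added or deleted in Step 4 are independent and uniform in their cells. Their effect on $G$ can therefore be estimated by (33). For a fixed shell there are $m$ cells and $O(\ln n)$ blocks, and $m=m(A,Q)$ does not depend on $n$ or $\delta$. So the constants $C_{I,\delta}$ contribute $o(\sqrt n)$.

Using (15), and (16) as a summable majorant, we get

$$\limsup_n\frac{|EG(\Xi_n)-EG(\Pi_n)|}{\sqrt n}\le\sum_A\sqrt{v(A)}\left(\frac{16}{\sqrt Q}+9\sqrt Q\,\min\Big\{1,\,2\delta\sqrt{m/|A|}\Big\}\right).\tag{34}$$

Under B1 the series converges by (27). Under B2 it has finitely many terms.

Let $\delta\to0$ and then $Q\to\infty$. The same argument applies to the i.i.d. sequence, which also satisfies A1 and A3. Thus (32) implies

$$\lim_{\delta\to0}\limsup_n\big|E\min\{1,\|\alpha_n\|_{\mathcal F_\delta}\}-E\min\{1,\|\alpha_n^*\|_{\mathcal F_\delta}\}\big|=0.\tag{35}$$

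These facts lead to the following characterization.

**Theorem 6.** *Let $\mathcal F$ be a uniformly bounded, pointwise measurable class of Borel functions on $\mathbf R$. Assume A1 and either B1 or B2. Then $\alpha_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process if and only if $\mathcal F$ is $\mu$-Donsker. The limit has covariance (29).*

*Proof.* Suppose that $\mathcal F$ is $\mu$-Donsker. Then (32) holds, and $\alpha_n^*$ is asymptotically equicontinuous for the $L^2$ distance. By (35), so is $\alpha_n$. Together with total boundedness and (31), this gives weak convergence [19, Theorems 1.5.4 and 1.5.7].

Conversely, suppose that $\alpha_n$ converges. Since $\mathcal F$ is bounded, $E\|\alpha_n\|_{\mathcal F}=o(\sqrt n)$. Theorem 5 then gives (32).

Convergence to a tight Gaussian process implies asymptotic equicontinuity for its standard deviation semimetric [19, Example 1.5.10]. By (30), $\alpha_n$ is therefore asymptotically equicontinuous for the $L^2$ distance. By (35), so is $\alpha_n^*$. As $\mathcal F$ is totally bounded, it is $\mu$-Donsker. □

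In particular, under A1 and A3 the uniform central limit theorem holds for all bounded, pointwise measurable Vapnik–Chervonenkis classes on the line. It also holds for all such bounded classes with a finite $L^2(\mu)$ bracketing integral. For the two processes from the Introduction we obtain the following.

**Corollary 7.** *Assume A1 and A3. Let $K$ be any d.f., and let $0<h_n\to0$. Then the standard and the kernel-type empirical processes converge weakly in $\ell^\infty(\mathbf R)$ to the same centered Gaussian process.*

*Proof.* The left-continuous nonincreasing functions with values in $[0,1]$ form a pointwise measurable Donsker class [19, Theorem 2.7.5]. Moreover,

$$\sup_x\big\|K((x-\cdot)/h_n)-\mathbf 1_{(-\infty,x]}\big\|_{L^2(\mu)}^2\le\int\sup_x|F(x-h_nu)-F(x)|\,dK(u)\longrightarrow0.$$

Apply Theorem 6 and asymptotic equicontinuity. □

## 5. Optimality of the Assumptions

We first comment on Theorem 5(i).

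*The order $\sqrt n$ is exact for every dependent sequence satisfying A1 and A3.* Uncorrelated associated r.v.'s are independent, so $\theta_r>0$ for some $r\ge1$. Then $\sigma(F,F)>1/12$. By (30) and (31), $E|\alpha_n(F)|$ and $E|\alpha_n^*(F)|$ have different limits. Their difference is at most $ED_n/\sqrt n$ in every coupling.

*Association alone does not suffice.* For i.i.d. uniform $V_j$, the sequence $X_j=\max(V_j,V_{j+1})$ is stationary, associated and 1-dependent. It has $P(X_j=X_{j+1})=1/3$, so $ED_n\ge(n-1)/3$.

*Stationarity cannot be dropped*, in contrast with the tightness theorem of [5]. Partition $(0,1)$ into intervals $S_i$ with lengths $p_i$ such that $\sum\sqrt{p_i}=\infty$. Let the pairs $(X_{2j-1},X_{2j})$ be i.i.d. with the MTP₂ density $\sum p_i^{-1}\mathbf 1_{S_i\times S_i}$. The marginals are uniform, and covariances vanish beyond lag 1. Comparing the expectations of $\sum_{i\le k}|\alpha_n(\mathbf 1_{S_i})|$ for the two samples gives, for every $k$,

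$$\liminf_n\frac{2ED_n}{\sqrt n}\ge(\sqrt2-1)\sqrt{2/\pi}\,\sum_{i\le k}\sqrt{p_i(1-p_i)}.$$

The right side is unbounded in $k$.

We now show that the exponent in A3 is optimal. Put $\pi_k=2^{-k}$ for $k\ge1$ and $c_k=k^24^{-k}/12$ for $k\ge0$. Let $\{Z_j\}$ be the stationary birth-and-death chain with invariant law $(\pi_k)$ and transition matrix $T$ given by

$$T(k,k+1)=c_k/\pi_k,\qquad T(k,k-1)=c_{k-1}/\pi_k.\tag{36}$$

Since $c_{k-1}+c_k\le5k^24^{-k}/12\le\pi_k/2$, the diagonal entries are at least $1/2$. Hence $T$ is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$. Being tridiagonal with such a diagonal, it also has nonnegative $2\times2$ minors.

Let $C_k=(1-2^{1-k},1-2^{-k}]$. Given the chain, take the $U_j$ independent and uniform on $C_{Z_j}$. Their marginals are uniform. Their joint densities are products of one-variable factors and TP₂ factors, so A1 holds.

We estimate the covariances by a weak Poincaré inequality, following the method of [20]. Let

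$$\mathcal E(f)=\langle f,f-Tf\rangle=\sum_kc_k(f(k+1)-f(k))^2.$$

By the Schwarz inequality,

$$(f(k)-f(1))^2\le\mathcal E(f)\sum_{1\le l<k}c_l^{-1}\le C4^kk^{-2}\mathcal E(f).$$

So, if $\operatorname{osc}f\le1$, then for every $q\ge1$,

$$\operatorname{Var}_\pi f\le C2^qq^{-2}\mathcal E(f)+2^{-q}.\tag{37}$$

Let $\psi(k)$ be the midpoint of $C_k$ minus $1/2$. For $r\ge1$, the sequence $\theta_r=\langle\psi,T^r\psi\rangle$ is nonincreasing, and $W_r:=\theta_{2r}=\operatorname{Var}_\pi(T^r\psi)\le1/12$. We may assume that all $W_r$ are positive. Apply (37) to $T^r\psi$ with $W_r/4<2^{-q}\le W_r/2$. This gives

$$W_r-W_{r+1}\ge\mathcal E(T^r\psi)\ge cW_r^2\ln^2(1/W_r)$$

with a constant $c>0$. Consequently $1/W_{r+1}-1/W_r\ge c\ln^2(1/W_r)$. This first shows that $1/W_r$ grows at least linearly. Substituting that bound back yields

$$\theta_r=O(r^{-1}(\ln r)^{-2}).\tag{38}$$

In particular A2 holds, and (31) is available.

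Let $f_k=\mathbf 1_{\{k\}}-\pi_k$, with spectral measure $\nu_k$ for $T$. By the Schwarz inequality,

$$\sigma(\mathbf 1_{C_k},\mathbf 1_{C_k})\ge\int\frac{\nu_k(dx)}{1-x}\ge\frac{\|f_k\|_2^4}{\mathcal E(f_k)}\ge\frac{(\pi_k/2)^2}{c_{k-1}+c_k}\ge\frac3{5k^2}.\tag{39}$$

Let $\mathcal F$ consist of the indicators of finite unions of the $C_k$. It is Donsker for the uniform law, because $\sum_k\sqrt{\pi_k}<\infty$ (the Borisov–Durst theorem [21]). On the other hand, for every $q$,

$$2\|\alpha_n\|_{\mathcal F}\ge\sum_{k\le q}|\alpha_n(\mathbf 1_{C_k})|.$$

The right side converges in distribution to a sum $\Sigma_q$ of moduli of centered Gaussian r.v.'s. By (39), $E\Sigma_q\to\infty$. Minkowski's inequality gives $E\Sigma_q^2\le2(E\Sigma_q)^2$, so the Paley–Zygmund inequality gives $P(\Sigma_q>E\Sigma_q/2)\ge1/8$.

Thus $\|\alpha_n\|_{\mathcal F}$ is not bounded in probability. In any coupling we have $\|\alpha_n\|_{\mathcal F}\le\|\alpha_n^*\|_{\mathcal F}+D_n/\sqrt n$. We have proved our last result.

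**Theorem 8.** *There are a sequence with uniform marginals satisfying A1 and $\theta_r=O(r^{-1}(\ln r)^{-2})$, and a countable class $\mathcal F$ of indicators which is Donsker for the uniform law, such that $\|\alpha_n\|_{\mathcal F}$ is not bounded in probability. For this sequence, no choice of couplings makes $D_n/\sqrt n$ bounded in probability.*
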